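# How Many Contexts Does a Component Need? Compositional Generalization for Every Composition Function

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic training set for compositional generalization varies one component at a time while the others stay in a fixed context. Existing guarantees for such supports restrict how the components interact. We ask how many contexts are needed when the composition function is known but arbitrary. If the hidden components of a scene can be stored in $B$ nats, we prove that $O((B/\varepsilon)\log^3(B/\varepsilon))$ random contexts per slot suffice for mean squared error $\varepsilon$ on independently recombined components. In the worst case $\Omega(B/\varepsilon)$ are necessary. The component functions are arbitrary, the training support may have measure zero, and no smoothness, rank condition or initial point is assumed. The guarantee is robust to misspecification. For pixel-wise compositions of $K$ layers, including alpha compositing and hard occlusion, about $K/\varepsilon$ contexts suffice at any resolution. The proof first learns with a hint about the hidden components and then halves the hint until nothing is left of it.

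## 1 Introduction

A learner that understands scenes as arrangements of objects should not have to see every arrangement. Seeing each object in a few of them should be enough. Wiedemer et al. [1] formalize this idea for data of the form
$$x=C\big(\varphi_1(z_1),\dots,\varphi_K(z_K)\big),$$
where the composition function $C$ is known and the component functions $\varphi_k$ must be learned. Their motivating training set is *orthogonal*: one sprite runs through all its configurations while the rest of the scene is held fixed. We call the fixed part a *context*.

One context can be too few. If the foreground sprite never moves, the pixels behind it are never seen, which is why the experiment in [1] uses two. More generally, their *sufficient support* condition asks for a finite set of contexts over which a sum of Jacobians of $C$ has full rank. It does not say how large this set has to be. For alpha compositing, they observe that no such set exists.

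We therefore ask: **in how many contexts must each component be seen, if nothing is assumed about how the components interact?**

It is not clear that the answer is finite. With continuous latents, each context reveals a null set of scenes. The learner also never observes the hidden components that make up a context, so it does not know what it is testing each object against. Our contributions are as follows:

- We prove that, for every $C$, a number of random contexts nearly linear in the description length of one scene suffices. The size and dimension of the latent spaces play no role (Theorem 1).
- We prove a lower bound that matches this up to logarithmic factors. With finitely many additional labeled scenes, the rate is determined up to a constant (Theorem 2 and Proposition 3).
- We apply the result to occlusion and to real-valued components. We also show that it fails if the model merely fits the data, if $C$ is unknown, or if the test components are strongly dependent (Section 4).

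## 2 Related Work

**Compositional generalization.** The theorem of [1] gives exact generalization under smoothness, an open support, the rank condition, and an initial point at which the model's components are correct. Other guarantees concern additive compositions [2, 3, 4], interactions of restricted order [5], bilinear compositions under covariance and spectral assumptions [6], or linear readouts [7]. Our conclusion is approximate and concerns a suitably chosen model. In exchange, it holds for every composition function and every choice of components.

**Learning from fibers and slices.** Varying one slot in a fixed context reveals a fiber of a tensor. Completion from fibers and other structured samples has been studied for low Tucker and CP rank under nondegeneracy assumptions [8, 9]. The closest general theory we know is higher-arity PAC learning. In the model of Kobayashi, Kuriyama and Takeuchi, characterized by Chernikov and Towsner [10], a sample point reveals all slices in which one coordinate is *fixed*. For two slots and binary outputs, that theory already implies that finitely many contexts suffice. For three or more slots, its slices contain much more than fibers, in which one coordinate is *free*. Coregliano and Malliaris [11] instead observe full Cartesian grids.

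**Proof techniques.** We use exponential weights and exponentiated gradient [12, 13]. Guessing the hidden labels of a small sample goes back to [14, 15]. Our Step 3 is the chain-rule argument behind pinning lemmas [16]. Step 5 combines Maurey's averaging method [17] with reconstruction from a grid, one axis at a time, against a fixed comparator. Gheorghiu [18] uses such a reconstruction to learn DNFs from queried grids, and cites precursors in dyadic prediction. Here the grid is never observed and serves only to compress a hint. The ingredients we believe to be new are the telescoping update in Step 1 and the repeated compression that removes the hint.

## 3 A framework for counting contexts

We write $[K]=\{1,\dots,K\}$ with $K\ge2$. Logarithms are natural unless a base is shown, and $\tilde O$ hides logarithmic factors. All functions are measurable.

### 3.1 Compositional models

Slot $k$ has a latent space $\mathcal Z_k$ with a probability distribution $Q_k$. The test distribution on $\mathcal Z=\prod_k\mathcal Z_k$ is $Q=\bigotimes_kQ_k$, so components recombine independently. Observations lie in a compact convex set $\mathcal X\subset\mathbb R^N$ of diameter at most $1$. We write $|\cdot|$ for the Euclidean norm and $\|g\|^2=\int|g|^2\,dQ$.

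**Definition 1 (Description length and misspecification).** Let $\mathcal V_1,\dots,\mathcal V_K$ be finite component spaces, each with at least two elements, and let $C:\prod_k\mathcal V_k\to\mathcal X$ be any function. The *description length* of a scene is
$$B=\sum_{k=1}^K\log|\mathcal V_k|.$$
Component functions $\varphi_k:\mathcal Z_k\to\mathcal V_k$ define the model $f_\varphi(z)=C(\varphi_1(z_1),\dots,\varphi_K(z_K))$. The *misspecification* of a function $f:\mathcal Z\to\mathcal X$ is
$$\xi(f)=\inf_\varphi\|f-f_\varphi\|^2 .$$

The number $B$ measures one scene. It does not bound the complexity of the component functions. Allowing $\xi(f)>0$ will let us treat real-valued components by rounding.

### 3.2 Contexts and sweeps

**Definition 2 (Orthogonal support with $n$ contexts).** A *context* for slot $k$ is a point $a\in\prod_{j\ne k}\mathcal Z_j$. We write $(z_k,a)$ for the scene with $z_k$ in slot $k$ and $a$ elsewhere. The function $f(\cdot,a):\mathcal Z_k\to\mathcal X$ is the *sweep* of slot $k$ in that context.

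For $t\in[n]$ and $k\in[K]$, draw independent contexts $a^{t,k}\sim Q_{-k}:=\bigotimes_{j\ne k}Q_j$. The training support is
$$\{(z_k,a^{t,k}) : k\in[K],\ t\in[n],\ z_k\in\mathcal Z_k\}.$$
A *learner* knows $C$ and $Q$, receives the contexts and their sweeps, and returns a function $\hat f:\mathcal Z\to\mathcal X$.

This support contains every configuration of every component, so it is compositional in the sense of [1]. If the latents have densities, it has $Q$-measure zero and almost every test scene is new.

### 3.3 Necessary and sufficient numbers of contexts

For an additive composition, one context per slot is enough. Each sweep gives one component function up to a constant, and any single observation fixes the sum of the constants.

For general $C$ there is no such inversion, and the components need not be identifiable. Uniform convergence does not help either, because models that fit the whole support can be wrong on nearly all test scenes (Section 4). Nevertheless, the sweeps contain enough information.

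**Theorem 1.** *Fix any $C$, $Q$ and $n\ge1$ as above, and let $L=\lceil\log_2(nK)\rceil$. There is a learner with $n$ contexts per slot such that, for every $f:\mathcal Z\to\mathcal X$,*
$$\mathbb E\|\hat f-f\|^2\ \le\ 5L\,\xi(f)+\frac{45\,L^3B}{n}.$$

The expectation is over the contexts. Since $K\le B/\log2$, a compositional $f$ is learned to error $\varepsilon\le1/2$ from $O((B/\varepsilon)\log^3(B/\varepsilon))$ contexts per slot. At most the logarithmic factors can be improved.

**Theorem 2.** *Let $b,n\ge1$ and $2\le K\le2^b$ be integers. There are a binary-valued $C$ with $|\mathcal V_k|=4^b$ for all $k$, and a product distribution $Q$, such that every learner with $n$ contexts per slot satisfies*
$$\max_\varphi\ \mathbb E\|\hat f-f_\varphi\|^2\ \ge\ \frac1{44}\min\Big\{1,\frac{B}{17n}\Big\}.$$
*This holds even if the learner also receives $n^2K$ single labeled scenes and the hidden components of all its contexts. If $8n\le2^b$, then $C$ and $Q$ can be chosen so that it also holds for learners that select their $nK$ sweeps adaptively.*

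With those additional scenes, the lower bound is attained up to a constant.

**Proposition 3.** *For every $C$ and $Q$, there is an explicit learner that uses $n$ contexts per slot and $n^2K$ independent labeled scenes from $Q$, and that satisfies $\mathbb E\|\hat f-f\|^2\le\xi(f)+4B/n$ for every $f$.*

The proof of Theorem 1 begins by giving the learner a *hint*: the hidden components of its contexts. This plays the role of the initial point in [1]. With the hint, a multiplicative update achieves error $O(B/n)$, because its progress in the $K$ slots telescopes to the prediction error.

The hint has up to $nKB$ nats. Finding it by validation therefore costs a number of scenes quadratic in $n$, as in Proposition 3. To avoid this cost, we use a dichotomy. If fresh sweeps reveal much about the hint, they soon exhaust it. If they reveal little, then the predictions based on the hint are simple along each axis, and a hint of half the length predicts almost as well. After $L$ halvings, no hint remains. Appendix A gives the full proof. Appendix B proves the other two results.

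## 4 Examples

**Motivating example.** Suppose that $K$ layers in 8-bit RGBa format are combined by any known pixel-wise rule, such as alpha compositing or hard occlusion. Scale the output color space to diameter $1$ and apply Theorem 1 to each pixel, using the same contexts. Then $B=32K\log2$, and the mean squared error averaged over pixels is
$$O\big(K\log^3(nK)/n\big).$$
The bound does not depend on the resolution, on the latent dimension, or on how sprites are rendered. Transparent pixels, which defeat the rank condition in [1], need no special treatment.

**Real-valued components.** Let the components lie in $[0,1]^M$, and let $C$ be $\Lambda$-Lipschitz for the maximum norm on $[0,1]^{KM}$, with $\Lambda>0$. Round each coordinate to one of $q=\lceil\Lambda\sqrt n\rceil+1$ equally spaced values. Then $\xi(f)\le1/n$ and $B=KM\log q$. Theorem 1 gives error at most $50L^3KM\log q/n$, so $\tilde O(KM/\varepsilon)$ contexts suffice.

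**Violating conditions.** The following examples mark the limits of the theorem.

- **Fitting alone.** Consider one gray pixel with $C=\alpha_1c_1+(1-\alpha_1)\alpha_2c_2$, uniform latents on $[0,1]^2$, and ground truth $f=0$. Let $p_k:[0,1]\to[0,1]$ vanish near the finitely many values of $z_k$ that occur as contexts, and equal $1$ outside a set of small measure. It can be chosen smooth or binary. The model
$$c_1=0,\qquad \alpha_1=1-p_1(z_1),\qquad \alpha_2=1,\qquad c_2=p_2(z_2)$$
outputs $p_1(z_1)p_2(z_2)$. It is exact on a neighborhood of the training support and has test error arbitrarily close to $1$. No finite number of contexts makes *every* fitting model generalize.

- **Unknown composition.** Let $\mathcal Z_k=\mathcal V_k=\{0,1\}$, with uniform latents and identity components, and let $C$ be a random Boolean function hidden from the learner. The sweeps reveal at most $2nK$ of its $2^K$ values, so the error is at least $\frac14(1-2nK/2^K)$. Partial knowledge is cheaper. If $C$ belongs to a known finite list $\mathcal C$, we can store its index in the first component, which replaces $B$ by $B+\log|\mathcal C|$.

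- **Dependent test components.** If $Q'\le\kappa Q$, the guarantee transfers to $Q'$ with a factor $\kappa$. Equal marginals alone do not suffice. Appendix B.2 gives two slots and a distribution $Q'$ with the marginals of $Q$ for which the error stays at least $1/8$ whenever $n\le e^{B/4}/8$.

## 5 Discussion

**Choosing a fitting model.** The prediction $\hat f$ need not be compositional, but it can be used to select a model that is. Take any model class containing $f$. Among its members that fit the training support exactly, choose $g$ whose squared distance to $\hat f$ is within $\eta$ of the infimum. Then $\|g-f\|^2\le4\|\hat f-f\|^2+2\eta$.

**Computation.** Our results concern information, and we report no experiments. The learner in Theorem 1 comes from a minimax argument, and the one in Proposition 3 enumerates hints. We do not claim that either is efficient, or that gradient descent finds a comparable model.

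**Sampling within sweeps.** As in [1], outputs are known on the entire training support. Learning a sweep from finitely many points requires further assumptions on the component functions.

**Remaining factors.** We do not know whether the factors $L$ and $L^3$ in Theorem 1 are necessary. Our slots also use independent contexts. If every slot is instead swept from the same random base scenes, then $nK$ base scenes contain a support as in Definition 2. Whether this extra factor $K$ can be avoided is open.

## 6 Conclusion

In the worst case, and up to logarithmic factors, the number of contexts a component needs is the description length of one scene divided by the target error. That many random contexts suffice for every known composition function. Restrictions on the interactions are needed to make every fitting model generalize, but the data determine a good prediction without them.

## A Proof of Theorem 1

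**Notation.** We write $I$ for mutual information and $\mathrm{KL}$ for relative entropy. The norm of $L^2(Q_k)$ is $\|\cdot\|_k$.

**Setup.** We use three standard facts.

First, $y\mapsto e^{-|y-x|^2/2}$ is concave where $|y-x|\le1$, since its Hessian is a positive multiple of $(y-x)(y-x)^\top-\mathrm{Id}$. Hence, for $x\in\mathcal X$ and a random $Y\in\mathcal X$,
$$-\log\mathbb E\,e^{-|Y-x|^2/2}\ \ge\ \tfrac12|\mathbb EY-x|^2. \tag{1}$$

Second, Hoeffding's lemma states that $\log\mathbb Ee^Y\le\mathbb EY+c^2/8$ for a real variable $Y$ confined to an interval of length $c$.

Third, the minimax theorem [19] allows us to exchange $\min$ and $\max$ for a continuous function on a product of compact convex Euclidean sets that is convex in the minimizing variable and linear in the maximizing one.

### Step 1. Learning with a hint

Fix $f$, any component functions $\varphi$, and $n_0\ge0$. The hint $\theta$ is the list of values $\varphi_j(a_j^{t,k})$ for $t\le n_0$ and $j<k\le K$. It has at most $e^{n_0KB}$ possible values. We construct a predictor $\hat f_\theta$ from the hint and the first $n_0$ sweeps of each slot, such that
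$$\mathbb E\|\hat f_\theta-f\|^2\le\|f_\varphi-f\|^2+\frac{2B}{n_0+1}. \tag{2}$$

In round $t$ we hold a distribution $\pi_k^t(\cdot\mid z_k)$ on $\mathcal V_k$ for every $k$ and $z_k$. In round $1$ these are uniform. Given a scene $z$, let $V_j\sim\pi_j^t(\cdot\mid z_j)$ be independent, and define
$$g_t(z)=\mathbb E_V\,C(V),\qquad w(v;z)=e^{-|C(v)-f(z)|^2/2},$$
$$W_k^t(z)=\mathbb E_V\,w\big(\varphi_1(z_1),\dots,\varphi_k(z_k),V_{k+1},\dots,V_K;z\big)\qquad(0\le k\le K).$$
For each $k$ and $z_k$, put $z=(z_k,a^{t,k})$ and update
$$\pi_k^{t+1}(v\mid z_k)=\pi_k^t(v\mid z_k)\,\frac{\mathbb E_V\,w\big(\varphi_1(z_1),\dots,\varphi_{k-1}(z_{k-1}),v,V_{k+1},\dots,V_K;z\big)}{W_{k-1}^t(z)}.$$
The denominator is exactly the normalizing constant. The update uses $f$ only on the sweep, and it uses $\varphi$ only through the hint.

Consider the potential
$$\Phi_t=-\sum_k\int\log\pi_k^t\big(\varphi_k(z_k)\mid z_k\big)\,dQ_k(z_k).$$
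It is nonnegative, and $\Phi_1=B$. The update multiplies the weight of $\varphi_k(z_k)$ by $W_k^t/W_{k-1}^t$, evaluated at $(z_k,a^{t,k})$. The context is independent of the earlier rounds, so for $z_k\sim Q_k$ this scene has law $Q$, whatever $k$ is. Therefore
$$\mathbb E[\Phi_t-\Phi_{t+1}\mid\text{earlier rounds}]=\sum_k\int\log\frac{W_k^t}{W_{k-1}^t}\,dQ=\int\big(\log W_K^t-\log W_0^t\big)\,dQ.$$
We have $\log W_K^t=-\frac12|f_\varphi-f|^2$, and (1) gives $-\log W_0^t\ge\frac12|g_t-f|^2$. Summing over $t\le n_0+1$ yields
$$\sum_{t=1}^{n_0+1}\mathbb E\|g_t-f\|^2\le(n_0+1)\|f_\varphi-f\|^2+2B.$$
Let $\hat f_\theta$ be the average of $g_1,\dots,g_{n_0+1}$. It depends only on the first $n_0$ rounds, since the last update is used only in the analysis. Convexity gives (2).

### Step 2. Passing to a prior

In Steps 2–6, assume that the latent spaces are finite and that $f$ takes values in a fixed finite set $\mathcal X_0\subset\mathcal X$. We prove that some learner satisfies, for all such $f$ and all $\varphi$,
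$$\mathbb E\|\hat f-f\|^2\le4.5L\,\|f-f_\varphi\|^2+42L^3B/n. \tag{3}$$

There are finitely many pairs $(f,\varphi)$ and finitely many possible training sets. The learners thus form a compact convex Euclidean set, on which the risk is continuous and convex. Apply the minimax theorem to the difference of the two sides of (3). It then suffices to find, for each prior on pairs, a learner satisfying (3) on average. This learner may be randomized, because averaging over its internal randomness does not increase its risk.

Fix a prior, let $(F,\varphi)$ be drawn from it, and put $\xi=\mathbb E\|F-f_\varphi\|^2$. A *state* is a pair $(U,T)$ of finite-valued random variables jointly distributed with $(F,\varphi)$. Here $U$ will be the data read so far, and $T$ will be a hint. Define
$$\delta(U,T)=\mathbb E\big\|F-\mathbb E[F\mid U,T]\big\|^2,\qquad D(U,T)=I(T;F\mid U),$$
$$r(U,T)=\sum_{k=1}^K\int I\big(T;F(\cdot,a)\mid U\big)\,dQ_{-k}(a).$$
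These are the error with the hint, the information in the hint, and the information that fresh sweeps carry about the hint.

### Step 3. Waiting until sweeps say little about the hint

A *random sweep* is a triple $S=(k,a,F(\cdot,a))$, where $k$ is uniform in $[K]$ and $a\sim Q_{-k}$, with $(k,a)$ independent of everything drawn before.

**Claim.** For every state $(U,T)$ and integer $\ell\ge0$, appending some deterministic number $i\le\ell$ of random sweeps to $U$ gives data $U'$ with
$$r(U',T)\le\frac{K\,D(U,T)}{\ell+1},\qquad\delta(U',T)\le\delta(U,T). \tag{4}$$

Let $U^i=(U,S_1,\dots,S_i)$. Then $I(T;S_{i+1}\mid U^i)=r(U^i,T)/K$. The sweeps are functions of $F$ and independent randomness, so the chain rule and data processing give
$$\frac1K\sum_{i=0}^{\ell}r(U^i,T)=I(T;S_1,\dots,S_{\ell+1}\mid U)\le I(T;F\mid U).$$
Choose the smallest summand. The second inequality in (4) holds because further conditioning cannot increase the minimum mean squared error.

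### Step 4. Regression along one slot

**Claim.** Let $\pi$ be a distribution on functions $u:\mathcal Z_k\to\mathcal X_0$, and let $s\ge0$. There is a rule, depending on $\pi$, with the following property. For any $g:\mathcal Z_k\to\mathcal X$, it reads independent points $y_1,\dots,y_s\sim Q_k$ and the values $g(y_i)$, and returns $g':\mathcal Z_k\to\mathcal X$. For every distribution $\rho\ll\pi$ with mean function $h$,
$$\mathbb E\|g'-h\|_k^2\le\|g-h\|_k^2+\frac{\mathrm{KL}(\rho\,\|\,\pi)}{2(s+1)}. \tag{5}$$

Start with $p_1=\pi$. Let $\mu_i$ be the mean function of $p_i$, and set
$$e_i=g(y_i)-\mu_i(y_i),\qquad p_{i+1}(u)\propto p_i(u)\exp\big(4\langle e_i,u(y_i)\rangle\big).$$
As $u$ varies, the exponent stays in an interval of length $4|e_i|$. Hoeffding's lemma gives
$$\begin{aligned}\mathrm{KL}(\rho\|p_i)-\mathrm{KL}(\rho\|p_{i+1})&\ge4\langle e_i,h(y_i)-\mu_i(y_i)\rangle-2|e_i|^2\\&=2|\mu_i(y_i)-h(y_i)|^2-2|g(y_i)-h(y_i)|^2.\end{aligned}$$
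Sum over $i\le s+1$, using an extra point $y_{s+1}$ in the analysis only, and take expectations. Since $y_i$ is independent of $\mu_i$, the average $g'$ of $\mu_1,\dots,\mu_{s+1}$ satisfies (5).

The coefficient of $\|g-h\|_k^2$ in (5) is exactly one. This lets us apply the rule in all $K$ slots without amplifying earlier errors.

### Step 5. Compressing the hint

**Claim.** For every state $(U,T)$ and integers $J\ge2$ and $s\ge0$, there is a hint $T'$ with
$$D(U,T')\le JsB,\qquad\delta(U,T')\le\Big(1+\frac2J\Big)\delta(U,T)+\xi+\frac{r(U,T)}{2(s+1)}. \tag{6}$$

Let $h=\mathbb E[F\mid U,T]$. Given $(U,T)$, draw $\varphi^1,\dots,\varphi^J$ from the conditional law of $\varphi$, independently of one another and of $(F,\varphi)$. Set
$$g_0=\frac1J\sum_{j=1}^Jf_{\varphi^j},\qquad\Delta=f_\varphi-F.$$
Write $\mathbb E'$ for expectation given $(U,T)$, and $\operatorname{Var}'Y=\mathbb E'\|Y-\mathbb E'Y\|^2$. The conditional mean of $g_0$ is $h+\mathbb E'\Delta$. Since $\operatorname{Var}'(F+\Delta)\le2\operatorname{Var}'F+2\operatorname{Var}'\Delta$ and $J\ge2$,
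$$\mathbb E'\|g_0-h\|^2=\|\mathbb E'\Delta\|^2+\frac{\operatorname{Var}'(F+\Delta)}J\le\mathbb E'\|\Delta\|^2+\frac2J\operatorname{Var}'F.$$
Taking expectations gives
$$\mathbb E\|g_0-h\|^2\le\xi+\frac2J\,\delta(U,T). \tag{7}$$

For each $k$, independently draw a list $G_k$ of $s$ independent points from $Q_k$. Define $g_1,\dots,g_K$ in turn. For every context $a$ of slot $k$, obtain $g_k(\cdot,a)$ by applying Step 4 to $g_{k-1}(\cdot,a)$, with the points $G_k$ and the distribution
$$\pi_{k,a}=\text{law of }F(\cdot,a)\text{ given }U.$$
For the analysis, let $\rho_{k,a}$ be the law of $F(\cdot,a)$ given $(U,T)$. Its mean is $h(\cdot,a)$, and
$$\mathbb E\,\mathrm{KL}(\rho_{k,a}\|\pi_{k,a})=I\big(T;F(\cdot,a)\mid U\big).$$
The list $G_k$ is independent of $(U,T,g_{k-1})$, so (5) applies conditionally on these variables. Integrating over $a\sim Q_{-k}$ and summing over $k$ gives
$$\mathbb E\|g_K-h\|^2\le\mathbb E\|g_0-h\|^2+\frac{r(U,T)}{2(s+1)}. \tag{8}$$

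The new hint $T'$ consists of the lists $G=(G_1,\dots,G_K)$ and the values $\varphi_k^j(y)$ for $j\in[J]$, $k\in[K]$ and $y\in G_k$. The lists are independent of $(F,U)$, and there are at most $e^{JsB}$ possibilities for the values. Hence $I(T';F\mid U)\le JsB$.

By induction on $k$, the value $g_k(z)$ is determined by $z$, $U$, $G$, and the restriction of $g_0$ to
$$G_1\times\dots\times G_k\times\{z_{k+1}\}\times\dots\times\{z_K\}.$$
Since $C$ is known, $T'$ determines $g_0$ on all of $G_1\times\dots\times G_K$. This is where compositionality is used: $s^K$ outputs cost only $JsB$ nats. It follows that $g_K$ is a function of $(U,T')$.

Finally, $g_K$ and $F$ are independent given $(U,T)$. Therefore
$$\delta(U,T')\le\mathbb E\|F-g_K\|^2=\delta(U,T)+\mathbb E\|g_K-h\|^2.$$
Together with (7) and (8), this proves (6).

### Step 6. Removing the hint

Set
$$n_0=\lfloor n/2\rfloor,\qquad J=2L,\qquad\ell=\lfloor nK/(8L)\rfloor.$$
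Let $U_0$ consist of $n_0$ contexts per slot and their sweeps. Let $T_0$ be the hint from Step 1. Write $\delta_j=\delta(U_j,T_j)$. By (2) and $2^L\ge nK$,
$$\delta_0\le\xi+4B/n,\qquad D(U_0,T_0)\le n_0KB\le JB\,2^L.$$

Suppose that $j<L$ and $D(U_j,T_j)\le JB\,2^{L-j}$. Step 3 appends at most $\ell$ random sweeps and yields $U_{j+1}$ with
$$r(U_{j+1},T_j)\le\frac{8L}n\,JB\,2^{L-j}.$$
Step 5 with $s=2^{L-j-1}-1$ then yields $T_{j+1}$ with
$$D(U_{j+1},T_{j+1})\le JB\,2^{L-j-1},\qquad\delta_{j+1}\le\Big(1+\frac1L\Big)\delta_j+\xi+\frac{16L^2B}n.$$
After $L$ stages,
$$\delta_L\le e\Big(\xi+\frac{4B}n\Big)+(e-1)L\Big(\xi+\frac{16L^2B}n\Big)\le4.5L\xi+\frac{39L^3B}n.$$
The last stage has $s=0$, so $T_L$ is empty. Thus $\delta_L$ is the risk of $\mathbb E[F\mid U_L]$, which uses no hint.

It remains to obtain $U_L$ from the training set. Besides $U_0$, it contains at most $L\ell\le nK/8$ random sweeps. The learner generates each by drawing a slot and reading the next unused sweep of that slot. If it runs out, it returns an arbitrary prediction, with loss at most $1$.

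Running out requires some slot to be drawn more than $n/2$ times. The number $Y$ of draws of a given slot satisfies $\mathbb E2^Y\le(1+1/K)^{nK/8}\le e^{n/8}$. By Markov's inequality and a union bound, the probability of running out is at most
$$K2^{-n/2}e^{n/8}\le Ke^{-n/5}\le\frac{5K}{en}\le\frac{3B}n.$$
Coupling with an unlimited supply of sweeps shows that the learner's risk is at most $\delta_L+3B/n$. By Step 2, this proves (3).

### Step 7. General latent spaces

Choose a finite $\tau$-dense set $\mathcal X_0\subset\mathcal X$, and let $f_0$ be the nearest-point rounding of $f$. Rounding changes the squared distance to any point of $\mathcal X$ by at most $2\tau$.

Consider an auxiliary experiment. Draw a table of independent values $y_{k,i}\sim Q_k$ for $k\in[K]$ and $i\in[H]$. Run the learner from (3), with the uniform distribution on $[H]^K$, on the function
$$(i_1,\dots,i_K)\mapsto f_0(y_{1,i_1},\dots,y_{K,i_K}).$$
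Evaluate its prediction at a uniform test index. For any $\varphi$, apply (3) with the components $i\mapsto\varphi_k(y_{k,i})$ and average over the table. The expected loss is at most
$$4.5L\|f_0-f_\varphi\|^2+42L^3B/n.$$

Let $E$ be the event that, in every slot, the indices appearing in the contexts and in the test index are all distinct. Then $\Pr(E^c)\le K(nK)^2/H$. Losses lie in $[0,1]$, so conditioning on $E$ increases the expected loss by at most this amount. Given $E$, the latent values of the contexts and of the test scene have exactly the independent laws of the original problem.

A learner for the original problem can therefore simulate the conditioned experiment. To predict at $z$, it draws the indices conditionally on $E$ and writes its actual contexts and $z$ into those table positions. It fills the other positions with fresh samples. Every value requested by the finite learner lies on one of the actual sweeps.

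Averaging over this internal randomness gives a measurable predictor that does not depend on $\varphi$. Taking the infimum over $\varphi$,
$$\mathbb E\|\hat f-f\|^2\le4.5L\,\xi(f)+\frac{42L^3B}n+(9L+2)\tau+\frac{K^3n^2}H.$$
Choose $\tau$ and $H$ so that the last two terms sum to at most $3B/n$. This proves Theorem 1. $\square$

## B Details about the matching bounds

### B.1 Proof of Proposition 3

Run Step 1 with $n_0=n$ for every possible value of the hint. The update is defined for false hints too, because $w>0$. This gives at most $e^{nKB}$ candidates $\hat f_\theta$.

Let $z^1,\dots,z^m$ be the additional scenes, with $m=n^2K$, and let $z^{m+1}$ be a further scene used only in the analysis. At time $i$, give candidate $\theta$ the weight
$$\exp\Big(-\frac12\sum_{j<i}|\hat f_\theta(z^j)-f(z^j)|^2\Big).$$
Let $\Omega_i$ be the total weight and $g_i$ the weighted mean of the candidates. By (1),
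$$|g_i(z^i)-f(z^i)|^2\le2\log(\Omega_i/\Omega_{i+1}).$$
We have $\Omega_1\le e^{nKB}$, and $\Omega_{m+2}$ is at least the weight of any one candidate. Let $\hat f$ be the average of $g_1,\dots,g_{m+1}$. Summing over $i$ and taking expectations given the sweeps shows that, for every $\theta$,
$$\mathbb E\big[\|\hat f-f\|^2\mid\text{sweeps}\big]\le\|\hat f_\theta-f\|^2+\frac{2nKB}{m+1}.$$
Take $\theta$ to be the hint of an arbitrary $\varphi$ and apply (2). The risk is at most $\|f_\varphi-f\|^2+4B/n$. The learner does not depend on $\varphi$, so we may take the infimum. $\square$

### B.2 Proof of Theorem 2

**Construction.** Fix an integer $R$ with $K\le R\le2^b$ and a number $q\in(0,1]$, both chosen below. Put $H=16n^2$.

Slot $1$ holds a query. Its latent equals "off" with probability $1-q$, and is otherwise a uniform pair $(u_1,j)\in[R]\times[b]$. Its component function is the identity.

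Each slot $k\ge2$ has a uniform latent $(u_k,i_k)\in[R]\times[H]$ and the component
$$\varphi_k(u_k,i_k)=(u_k,v_k),\qquad v_k=(V_{k,u_k,i_k,j})_{j\in[b]}\in\{0,1\}^b.$$
The bits $V_{k,u,i,j}$ are independent and fair. The composition outputs $0$ if slot $1$ is off, and otherwise outputs
$$\sum_{k=2}^K\mathbf 1[u_k=u_1]\;v_k(j)\pmod2.$$
Every component space has at most $4^b$ elements. Pad each to exactly this size with unused elements, so that $B=2Kb\log2$.

**What the learner sees.** Call $(V_{k,u,i,j})_{i\in[H]}$ the *block* $(k,u,j)$. There are $(K-1)Rb$ blocks.

Reveal to the learner all hidden bits of its contexts and of its single scenes. This amounts to at most $(nK+n^2K)Kb\le2n^2K^2b$ bits. The total number of bits is $(K-1)RbH\ge8n^2K^2b$, so this is at most a quarter of them.

A sweep of slot $1$, or a sweep whose context is off, reveals nothing further. A sweep of slot $k\ge2$ with query $(u,j)$ depends in addition only on the block $(k,u,j)$, which we also reveal. We choose the parameters so that at most a quarter of the blocks are revealed in expectation:

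- For random contexts, take $R=K$ and $q=\min\{1,Kb/(4n)\}$. The expected number of revealed blocks is at most $(K-1)nq\le(K-1)Rb/4$.
- For adaptive sweeps with $8n\le2^b$, take $q=1$ and $R=\max\{K,\lceil8n/b\rceil\}$. At most $nK\le(K-1)Rb/4$ blocks are revealed.

In both cases, at least half of all bits remain unrevealed in expectation, and
$$\frac{qK}R\ge\min\Big\{1,\frac{Kb}{12n}\Big\}\ge\min\Big\{1,\frac B{17n}\Big\}.$$
The positions revealed at each step depend only on earlier observations and independent randomness. Given everything revealed, the remaining bits are therefore still fair.

**Error.** Assign to the bit $V_{k,u,i,j}$ the test scenes with $z_1=(u,j)$, $z_k=(u,i)$, and $u_l\ne u$ for every other $l\ge2$. On these scenes the output equals that bit. The assigned sets are disjoint, and each has probability
$$\frac q{Rb}\cdot\frac1{RH}\Big(1-\frac1R\Big)^{K-2}\ge\frac q{eR^2bH}.$$
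Any prediction of a fair bit has expected squared error at least $1/4$. The average risk is thus at least
$$\frac14\cdot\frac{(K-1)RbH}2\cdot\frac q{eR^2bH}\ \ge\ \frac{qK}{16eR}\ \ge\ \frac1{44}\min\Big\{1,\frac B{17n}\Big\}.$$
Some $\varphi$ has at least the average risk. $\square$

**Dependent test components.** For the last example of Section 4, take $K=2$, $q=1$ and $R=2^b=e^{B/4}$. Let $Q'$ be $Q$ conditioned on $u_1=u_2$, which leaves both marginals unchanged. Under $Q'$, the output is a uniformly selected hidden bit. If $n\le R/8$, the count above leaves at least half of the bits unrevealed, so the error under $Q'$ is at least $1/8$.
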